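# Which Proxy Gets the Vote?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster stability selection (Faletto and Bien, 2022) averages noisy proxies of a latent variable with weights proportional to how often the lasso selects each one. This is sensible if the lasso prefers cleaner proxies. We ask which proxy it does prefer.

For unscaled features, we prove a sharp inequality that holds for every sample size, penalty, response and set of competing features. It implies that a noisier proxy is selected at least half as often as a cleaner one, and that the noisiest of $m$ proxies is selected with at least $1/m$ times the probability that any of them is.

For scaled features and $q=n^\alpha$ proxies with fixed correlations, we find a transition at $\alpha=1/2$. Below it, almost every proxy is selected. Above it, the votes concentrate on an explicit noise level, which increases with the size of the cluster. Weighting by selection frequency is asymptotically equivalent to simple averaging below the transition, and has polynomially larger excess risk above it.

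## 1 Introduction

*Stability selection* (Meinshausen and Bühlmann, 2010) runs a method such as the lasso (Tibshirani, 1996) on many subsamples and treats each selection as a vote. When several features are proxies for one latent variable $Z$, they may divide the votes among themselves. *Cluster stability selection* (Faletto and Bien, 2022) repairs this by pooling the votes of a cluster.

Faletto and Bien also give the votes a second use. They show that the best average of the proxies weights each by its inverse noise variance, and they propose weighting each by its share of the votes. Their reasoning is conditional: if the lasso tends to select the cleaner proxies, the two sets of weights may be similar. We study this premise. Two consequences of our results show that it can fail badly.

**Example 1.** Three proxies of a relevant variable have noise standard deviations $t$, $2t$ and $3t$. The optimal weights are approximately $(0.73,0.18,0.08)$. As $t\to0$, the lasso's selection probabilities tend to approximately $(0.27,0.33,0.39)$, whether or not the features are scaled.

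**Example 2.** Among $p=2n$ features there are $n$ proxies. Half have correlation $0.99$ with $Z$ and half have correlation $0.8$. Run the lasso with scaled features at the universal penalty. As $n\to\infty$, the share of the cluster's votes that goes to the *worse* half tends to one. If $Z$ itself is offered as a feature, the probability that it is selected tends to zero.

It is a familiar observation that the lasso chooses rather arbitrarily among correlated features (Zou and Hastie, 2005). The closest result to ours is Theorem 1 of Faletto and Bien (2022), which establishes vote splitting in a three-feature model with two proxies of equal, vanishing noise. There, symmetry decides how the vote is divided.

Zhang, Bien and Taeb (2025) address vote splitting by measuring the stability of subspaces. Nouraie, Zhu and Muller (2026) add noise to the design and study the resulting ridge effect on support recovery. Other work treats the lasso under measurement error (Sørensen, Frigessi and Thoresen, 2015), its prediction error in latent variable models (Bratsberg, Thoresen and Goeman, 2025), and averages of clustered features (Bühlmann et al., 2013). We know of no earlier result on how the lasso divides its votes among proxies of unequal quality.

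The mechanism behind Example 1 is known in another setting. Evans, Rivest and Stark (2019) prove that among three or more independent centered Gaussians, one with larger variance is more likely to be the maximum. The lasso is not such a contest, because it can select many proxies and the residual depends on all of them. Our first theorem shows that the contest nevertheless gives an exact bound.

The contributions are arranged as follows.

- In Section 3.1 we prove this bound, with no assumptions on the response or the competing features, and show that its constant is optimal (Theorem 1, Proposition 2 and Corollary 3).
- In Section 3.2 we identify the noise level favored by the lasso with scaled features (Theorem 5).
- In Section 4 we compare weighted and simple averaging, for any number of subsamples (Corollary 6 and Theorem 7).

Section 2 fixes the notation.

## 2 Proxies, Votes and Weights

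We observe $y\in\mathbb R^n$ and nonzero features $X_1,\dots,X_p\in\mathbb R^n$. The first $q$ are proxies for a nonzero latent vector $Z$:
$$X_j=Z+\sigma_j\xi_j,\qquad j\in[q],\qquad 0<\sigma_1\le\dots\le\sigma_q. \tag{1}$$
The $\xi_j$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $(y,Z,X_{q+1},\dots,X_p)$.

For a penalty $\lambda>0$ chosen in advance, $\hat S$ denotes the support of a minimizer of
$$\tfrac12\|y-Xb\|^2+\lambda\sum_{j=1}^p d(X_j)\,|b_j|. \tag{2}$$
The *unscaled lasso* has $d(x)=1$. The *scaled lasso*, used by Faletto and Bien, has $d(x)=\|x\|$, the Euclidean norm. We write $p_j=\mathbb P(j\in\hat S)$, and $N=|\hat S\cap[q]|$ for the number of selected proxies.

Cluster stability selection draws $B$ complementary pairs of subsamples of size $\lfloor n/2\rfloor$ (Shah and Samworth, 2013). Let $\hat\Pi_B(j)$ be the fraction of the $2B$ fits that select $j$. The weights proposed by Faletto and Bien are
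$$\hat w_j=\hat\Pi_B(j)/\hat N,\qquad \hat N=\sum_{j\le q}\hat\Pi_B(j).$$
Simple averaging uses $w^{\rm avg}_j=1/q$, which we also use if $\hat N=0$.

For any weights $w$ summing to one, the representative $\sum_jw_jX_j$ equals $Z$ plus noise of variance
$$v(w)=\sum_{j\le q}w_j^2\sigma_j^2 .$$

## 3 Theory

We establish two statements.

1. (Theorem 1.) Without scaling, a preference for cleaner proxies is limited to a factor of two. When only one proxy is selected at a time, the noisier proxies get at least their proportional share.
2. (Theorem 5.) With scaling, a strong preference is possible, but its target depends on the size of the cluster and need not be the cleanest proxy.

### 3.1 Noisier Proxies Get at Least Their Share

Let $J,K\subset[q]$ be disjoint and nonempty, with $\sigma_j\le\sigma_k$ for all $j\in J$ and $k\in K$. For i.i.d. standard Gaussians $G_j$, define
$$\omega=\mathbb P\Big(\max_{k\in K}\sigma_kG_k>\max_{j\in J}\sigma_jG_j\Big).$$
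The probability that $\sigma_jG_j$ is the largest of these variables is ordered in the same way as $\sigma_j$. This is Corollary 4.1 of Evans, Rivest and Stark (2019) for three or more variables, and follows from symmetry for two. Hence
$$\omega\ge\frac{|K|}{|J|+|K|}. \tag{3}$$

**Theorem 1.** *Assume (1), and let $(y,Z,X_{q+1},\dots,X_p)$ have any distribution.*

*(i) For the unscaled lasso,*
$$\mathbb P(\hat S\cap K\ne\emptyset)\ \ge\ \omega\,\mathbb P\big(\hat S\cap(J\cup K)\neq\emptyset\big).$$

*(ii) For the scaled lasso with $n\ge4$, the same inequality holds after subtracting $\mathbb E\,\mathrm{err}(r)$ from the right side. Here $r$ is the residual of the fit without the features in $K$, $r^\perp$ is its component orthogonal to $Z$, and*
$$\mathrm{err}(r)=\min\Big\{1,\ \frac{n\lambda}{\sqrt{2\pi}\,\|Z\|\,\|r^\perp\|}\sum_{k\in K}\sigma_k\Big\}.$$

*Proof.* See Appendix A. ∎

If $\|Z\|\approx\sqrt n$ and $\|r^\perp\|\approx\sigma_\epsilon\sqrt n$, the correction in (ii) is of order $(\lambda/\sigma_\epsilon)\sum_{k\in K}\sigma_k$. It is therefore small for a few highly correlated proxies.

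The next result shows that $\omega$ cannot be increased, whatever the ratios of the noise levels.

**Proposition 2.** *Fix $y$, $Z$ and the features that are not proxies, and consider either lasso. Suppose that the residual $r_\emptyset$ of the fit without proxies satisfies $|Z^\top r_\emptyset|>\lambda d(Z)$. Suppose also that the residual of the fit with $Z$ in place of the proxies is not a multiple of $Z$. If the noise levels are $t\sigma_1,\dots,t\sigma_q$, then*
$$\lim_{t\downarrow 0}\mathbb P\big(\hat S\cap[q]=\{j\}\big)=\mathbb P\Big(\sigma_jG_j=\max_{i\le q}\sigma_iG_i\Big).$$

For $q=3$, with $i,k$ the other two indices, this limit is the orthant probability
$$\frac14+\frac1{2\pi}\arcsin\frac{\sigma_j^2}{\sqrt{(\sigma_j^2+\sigma_i^2)(\sigma_j^2+\sigma_k^2)}},$$
which gives Example 1.

**Corollary 3.** *For the unscaled lasso, $p_j\le2p_k$ whenever $j<k\le q$. The constant $2$ is best possible.*

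By comparison, the optimal weights of these two proxies have ratio $\sigma_k^2/\sigma_j^2$, which is unbounded.

**Remark 4.** Theorem 1 remains true if squared error is replaced by a differentiable, strictly convex loss of $Xb$ that is bounded below, such as the logistic loss. The residual is then the negative gradient of the loss. Also, if the $\xi_j$ are i.i.d. with any centrally symmetric density, the unscaled lasso satisfies $p_j\le\frac83p_k$ for $j<k\le q$.

Proposition 2, Corollary 3 and Remark 4 are proved in Appendix C.

### 3.2 The Scaled Lasso Has a Favorite Noise Level

We next keep the correlations fixed, so that the correction in Theorem 1(ii) is no longer small. We use the regression model of Faletto and Bien,
$$y=\beta_ZZ+\sum_{j>q}\beta_jX_j+\epsilon, \tag{4}$$
and let $n\to\infty$ under the following assumptions.

- **(A1)** The vectors $Z$, $\xi_j$ ($j\le q$), $X_j$ ($j>q$) and $\epsilon/\sigma_\epsilon$ are i.i.d. $\mathcal N(0,I_n)$. The numbers $\beta_Z\ne0$ and $\sigma_\epsilon>0$ are fixed, and $\sum_{j>q}|\beta_j|$ is bounded.
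- **(A2)** The noise levels lie in a fixed compact set $\Xi\subset(0,\infty)$. Their empirical distribution converges weakly to a law with support $\Xi$.
- **(A3)** We have $q\to\infty$ and
$$\frac{\log q}{\log n}\to\alpha,\qquad \frac{\lambda^2}{2\sigma_\epsilon^2\log n}\to\gamma\in(0,\infty),\qquad \limsup\frac{\log p}{\log n}<\gamma+\frac12 .$$

Assumption (A3) includes the universal penalty $\lambda=\sigma_\epsilon\sqrt{2\log p}$ when $p$ is a power of $n$. For $\alpha>1/2$, define
$$s=\sqrt{\frac{\alpha-1/2}{\gamma}}\in(0,1),\qquad f(\sigma)=\sqrt{1+\sigma^2}-s\sigma,\qquad \mu=\min_\Xi f,\qquad \Xi^*=\operatorname*{arg\,min}_\Xi f .$$

**Theorem 5.** *Consider the scaled lasso under (A1)–(A3).*

*(i) If $\alpha<1/2$, then $q-N$ is bounded in probability.*

*(ii) If $\alpha>1/2$, then $N=n^{1/2+o_P(1)}$. For every $\delta>0$, the fraction of selected proxies whose noise level is within $\delta$ of $\Xi^*$ tends to one in probability.*

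*(iii) If $\alpha>1/2$, $\mu<1$, and $Z$ is added as a feature, the probability that $Z$ is selected tends to zero.*

*Proof.* See Appendix B. ∎

The function $f$ is strictly convex, and its unconstrained minimum is at $\sigma^2/(1+\sigma^2)=s^2$. Thus, at the universal penalty, the lasso's favorite proxy has correlation $\rho_*$ with $Z$, where
$$\rho_*^2=1-s^2=1-\lim\frac{\log(q/\sqrt n)}{\log p}.$$
If every available proxy is cleaner than this, the noisiest proxies win. In Example 2 we have $\alpha=\gamma=1$, $\rho_*\approx0.71$ and $\mu\approx0.72$.

The two terms of $f$ have simple meanings. Scaling multiplies a proxy's penalty by $\sqrt{1+\sigma^2}$. On the other hand, only about $\sqrt n$ proxies are selected, namely those whose noise happens to align with $\epsilon$. This alignment is worth about $s\sigma\lambda$, so it helps noisier proxies more.

## 4 Consequences for the Choice of Weights

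In model (4), suppose that we fix weights $w$ and regress on the representative in a fresh sample of size $n$. By Faletto and Bien (2022, Section 4.3 and Appendix C.2), the prediction risk exceeds that of regressing on $Z$ by
$$\frac{n-1}{n-2}\,\beta_Z^2\,\frac{v(w)}{1+v(w)}. \tag{5}$$
We therefore compare weights through $v$.

**Corollary 6.** *Assume (1) and use the unscaled lasso. Let $\bar N=\mathbb E[N\mid N\ge1]$ for the fit on a random half-sample, assuming $\mathbb P(N\geq1)>0$. For every $B$,*
$$\frac{\mathbb E[\hat N\,v(\hat w)]}{\mathbb E[\hat N]}\ \ge\ \frac{v(w^{\rm avg})}{\min\{2,\bar N\}^2}.$$

*Proof.* See Appendix C. ∎

The left side averages $v(\hat w)$ over data sets in proportion to the votes that the cluster receives. In this sense, weighting by votes can never reduce the noise variance of the simple average by more than a factor of four. Any possible gain disappears as $\bar N\to1$, which is the vote-splitting regime that motivates the method.

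**Theorem 7.** *Use the scaled lasso under (A1)–(A3), with any sequence $B=B_n\ge1$.*

*(i) If $\alpha<1/2$, then $v(\hat w)/v(w^{\rm avg})\to1$ in probability.*

*(ii) Let $\alpha>1/2$ and $\delta>0$. The total weight on proxies with noise level within $\delta$ of $\Xi^*$ tends to one in probability, and*
$$\mathbb P\left(\frac{v(\hat w)}{v(w^{\rm avg})}\ge n^{\alpha/2-1/4-\delta}\right)\to1 .$$

*Proof.* See Appendix B. ∎

The same conclusions hold for the ratio of the excess risks (5). The loss in (ii) occurs even when all noise levels are equal, and taking more subsamples does not remove it. The subsamples share observations, so they keep voting for the proxies whose noise aligns with $\epsilon$ in the full sample.

## 5 Conclusion

A proxy's selection frequency is not a reliable measure of its quality. Our results concern the division of votes within a cluster, and leave the case for pooling those votes intact. They suggest using simple averages, or estimating the noise variances directly from differences between proxies, as in Grubbs (1948).

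Our analysis uses a single penalty chosen in advance, and Theorems 5 and 7 exclude $\alpha=1/2$. The simulation in which Faletto and Bien found weighting helpful has 15 proxies and subsamples of size 100, so it lies near this boundary and is consistent with our results.

## Appendix A. Proof of Theorem 1

We fit the lasso with the cleaner proxies first, and then ask whether a noisier proxy can improve the fit. The distribution of the first residual is unknown, but the rank of its objective value is uniform, and that is enough. Comparing a random optimization problem with fresh constraints is an idea familiar from sampling lemmas and scenario optimization (Gärtner and Welzl, 2001; Campi and Garatti, 2008). All lemmas are proved in Appendix D.

Condition on $y$, $Z$ and all features outside $J\cup K$. These features are included in every fit. For $D\subset J\cup K$, let $V_D$ and $r_D$ be the optimal value and residual when the proxies in $D$ are included as well. The residual is unique by strict convexity of the loss.

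Say that $x$ *passes* $r$ if $|x^\top r|\le\lambda d(x)$. The Karush–Kuhn–Tucker (KKT) conditions state that every feature passes the residual, and that $X_j^\top r=\lambda d(X_j)\operatorname{sgn}(b_j)$ whenever $b_j\ne0$.

**Lemma 8.** *Add finitely many features to a lasso problem, each having a density conditionally on that problem. Almost surely, the following are equivalent:*

- *(a) all new features pass the old residual;*
- *(b) the optimal value is unchanged;*
- *(c) some solution vanishes on the new features;*
- *(d) every solution vanishes on the new features.*

*When they hold, the residual is unchanged.*

For fixed $r$, let $P_D(r)$ be the probability that all proxies in $D$ pass $r$. Put $a=P_J(r_\emptyset)$.

**Lemma 9.** *There is a uniform random variable $U$ on $(0,1)$ such that, almost surely, $r_J=r_\emptyset$ on $\{U<a\}$ and $P_J(r_J)\le U$ on $\{U>a\}$.*

Let $\Phi$ be the standard Gaussian distribution function. Define $F_D(x)=\prod_{j\in D}\Phi(x/\sigma_j)$ and $\psi=F_K\circ F_J^{-1}$, which extends to an increasing bijection of $[0,1]$. For the unscaled lasso, set $\mathrm{err}=0$.

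**Lemma 10.** *For every $r$, we have $P_K(r)\le\psi(P_J(r))+\mathrm{err}(r)$.*

**Lemma 11.** *For every $a\in[0,1]$, we have $\int_a^1\psi(u)\,du\le(1-\omega)(1-a\psi(a))$.*

Let $\theta=\mathbb P(\hat S\cap(J\cup K)\ne\emptyset)$. By Lemma 8,
$$1-\theta=aP_K(r_\emptyset),\qquad \mathbb P(\hat S\cap K=\emptyset)=\mathbb E\,P_K(r_J).$$
Split the expectation according to whether $U<a$. Lemmas 9 and 10 give
$$\mathbb P(\hat S\cap K=\emptyset)\le1-\theta+\int_a^1\psi(u)\,du+\mathbb E[\mathrm{err}(r_J);U>a].$$
Lemma 10 at $r_\emptyset$ gives $1-a\psi(a)\le\theta+a\,\mathrm{err}(r_\emptyset)$. So, by Lemma 11,
$$\int_a^1\psi(u)\,du\le(1-\omega)\theta+\mathbb E[\mathrm{err}(r_J);U<a].$$
Combining these bounds yields $\mathbb P(\hat S\cap K\neq\emptyset)\ge\omega\theta-\mathbb E\,\mathrm{err}(r_J)$. Averaging over the conditioning proves both parts. ∎

## Appendix B. Proofs of Theorems 5 and 7

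### B.1 Reduction to Soft Thresholding

By rescaling $y$ and $\lambda$, and changing the sign of $y$ if necessary, assume $\sigma_\epsilon=1$ and $\beta_Z>0$. Write $L=\log n$, so that $\lambda\asymp\sqrt L$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is taken large. *With high probability* means with probability $1-O(n^{-\alpha-2})$. Failure of such an event contributes $o(1)$ to the expectation of any count of proxies.

Let $H=(Z,\xi_1,\dots,\xi_q,X_{q+1},\dots,X_p)$, with columns indexed by $0,\dots,p$, and let
$$g=H^\top\epsilon/\|\epsilon\|\sim\mathcal N(0,I_{p+1}).$$

We use the following *counting bound*. For fixed $t>0$, the number of indices with $g_i>t\lambda$ in a deterministic set of size $m$ is binomial with mean $m\,n^{-\gamma t^2+o(1)}$. By Bernstein's inequality, with high probability it is at most twice its mean plus $CL$. If the mean is at least $n^c$, it is also at least half its mean.

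By (A3), there is therefore a small $c_0>0$ such that, with high probability,
$$I=\{0\}\cup\{i:|g_i|>(1-c_0)\lambda\}\quad\text{satisfies}\quad|I|\le n^{1/2-c_0}. \tag{6}$$

Let $b$ be a lasso solution and $r$ its residual. Define
$$M=Z^\top r/\sqrt n,\qquad Q=\min\{q,\sqrt{n/L}\},\qquad d_j=\sqrt{1+\sigma_j^2}\quad(j\le q),$$
and $\operatorname{soft}(x,t)=\operatorname{sgn}(x)(|x|-t)_+$.

**Lemma 12.** *With high probability, $\sum_{j\le q}b_j=\beta_Z+o(1)$ and*
$$\sqrt n\,\sigma_j^2b_j=\operatorname{soft}(M+\sigma_jg_j+\eta_j,\ \lambda d_j),\qquad j\le q, \tag{7}$$
*where $\|\eta_T\|\le C\sqrt n/Q$ for every $T\subset[q]$ with $|T|\le Q$.*

**Lemma 13.** *Let $\alpha>1/2$ and fix $\delta>0$. With high probability, $|M/\lambda-\mu|<\delta$, $N\ge c\sqrt{n/L}$, and all but at most $2n^{1/2-c_0}$ selected proxies satisfy*
$$g_j>\lambda\Big(s+\frac{f(\sigma_j)-\mu}{\sigma_j}-\delta\Big). \tag{8}$$

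### B.2 Proof of Theorem 5

(i) Here $Q=q$, so $\|\eta\|\le C\sqrt n/q$. With high probability, $\|g\|_\infty\le C\sqrt L$. Divide (7) by $\sigma_j^2$ and sum, using $|\operatorname{soft}(x,t)-x|\le t$:
$$\sqrt n(\beta_Z+o(1))=M\sum_{j\le q}\sigma_j^{-2}+O\big(q\sqrt L+\sqrt{n/q}\big).$$
The error is $o(\sqrt n)$, so $M\ge c\sqrt n/q\gg\sqrt L$. By (7), an unselected proxy must have $|\eta_j|\ge M/2$. The bound on $\|\eta\|$ permits at most $C$ such proxies. Thus $q-N\le C$ with high probability.

(ii) The lower bound on $N$ is in Lemma 13. By (8) and the counting bound,
$$N\le n^{\alpha-\gamma(s-\delta)^2+o(1)}+2n^{1/2-c_0}$$
with high probability, for each $\delta\in(0,s)$. Since $\alpha-\gamma s^2=1/2$, we obtain $N=n^{1/2+o_P(1)}$.

Let $F$ be the set of proxies whose noise levels are at least a fixed distance $\delta_0>0$ from $\Xi^*$. By compactness, $(f(\sigma_j)-\mu)/\sigma_j\ge2\delta$ on $F$ for some $\delta>0$. On $F$, condition (8) then requires $g_j>(s+\delta)\lambda$. Hence
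$$|\hat S\cap F|\le n^{1/2-c}\quad\text{with high probability}, \tag{9}$$
which is negligible compared with $N$.

(iii) By Lemma 13, $|Z^\top r|/(\lambda\|Z\|)\to\mu<1$ in probability. When this ratio is below one, the KKT conditions show that adding $Z$ leaves the residual unchanged and that $Z$ has coefficient zero. ∎

### B.3 Proof of Theorem 7

Assumptions (A1)–(A3) hold for a half-sample with the same $\alpha$ and $\gamma$, so the preceding results apply to each fit.

(i) The proof of Theorem 5(i) gives $\mathbb E\sum_{j\le q}(1-\hat\Pi_B(j))\le C$. Therefore
$$\hat N=q-O_P(1),\qquad \sum_{j\le q}\sigma_j^2\hat\Pi_B(j)^2=\sum_{j\le q}\sigma_j^2-O_P(1).$$
Since $q\to\infty$, the claim follows.

(ii) By Lemma 13 and Markov's inequality, with probability tending to one at least half of the $2B$ fits select at least $c\sqrt{n/L}$ proxies. On that event, $\hat N\ge (c/2)\sqrt{n/L}$.

Let $\hat S(A)$ be the selected set on a random half-sample $A$. A second use of Markov's inequality shows that, for any $F\subset[q]$ determined by the full sample,
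$$\mathbb E|\hat S(A)\cap F|\le n^{1/2-c}\quad\Longrightarrow\quad\sum_{j\in F}\hat w_j\to0\ \text{ in probability}. \tag{10}$$
Together with (9), this proves the first claim.

For the second, fix $0<t<t'<s/\sqrt2$. Let $F=\{j\le q:g_j\le t\lambda\}$, where $g$ is computed on the full sample, and write $g_j(A)$ for the half-sample counterpart of $g_j$. Given $\epsilon$ and $A$, the pair $(g_j,g_j(A))$ is standard bivariate Gaussian with correlation $\varrho=\|\epsilon_A\|/\|\epsilon\|$. With high probability, $\varrho=2^{-1/2}+o(1)$, so $\varrho(s-\delta)\ge t'$ for small fixed $\delta$.

Conditionally, $g_j-\varrho g_j(A)$ is independent of $g_j(A)$ and has variance at most one. On the event just described, therefore,
$$\mathbb P\big(g_j(A)>(s-\delta)\lambda,\ g_j\le t\lambda\ \big|\ \epsilon,A\big)\le\Phi(-(s-\delta)\lambda)\,\Phi(-(t'-t)\lambda).$$
Applying (8) to the half-sample gives
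$$\mathbb E|\hat S(A)\cap F|\le n^{\alpha-\gamma(s-\delta)^2-\gamma(t'-t)^2+o(1)}+O(n^{1/2-c_0}).$$
For sufficiently small $\delta$, this is at most $n^{1/2-c}$. By (10), the weight of $[q]\setminus F$ tends to one.

By the counting bound, $[q]\setminus F$ has at most $n^{\alpha-\gamma t^2+o(1)}$ elements. The Cauchy–Schwarz inequality now gives $v(\hat w)\ge n^{\gamma t^2-\alpha-o(1)}$ with probability tending to one. Finally, $v(w^{\rm avg})\le C/q$, and $\gamma t^2\to\alpha/2-1/4$ as $t\uparrow s/\sqrt2$. ∎

## Appendix C. Other Results

**Proof of Proposition 2.** Fix the $\xi_j$. Let $r_t$ be the residual at noise scale $t$, and let $r_*$ be the residual with $Z$ in place of the proxies. By the KKT conditions, $r_t$ is the projection of $y$ onto the polyhedron $\mathcal P_t$ of vectors that every feature passes. In particular, $\|r_t\|\le\|y\|$.

Every limit point of $r_t$ lies in $\mathcal P_0$. It is at least as close to $y$ as $r_*$ is, because $(1-Ct)r_*\in\mathcal P_t$ for a suitable $C$ and small $t$. Hence $r_t\to r_*$. Also $|Z^\top r_*|=\lambda d(Z)$, since otherwise $r_*=r_\emptyset$, which $Z$ does not pass.

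For small $t$, the proxies do not pass $r_\emptyset$, so at least one is selected. Any selected proxy maximizes, over $j\le q$,
$$\frac{|X_j^\top r_t|}{d(X_j)}=\frac{|Z^\top r_t|}{d(Z)}+t\sigma_j\xi_j^\top x_*+o(t).$$
Here $x_*=\pm r_*$ in the unscaled case and $x_*=\pm r_*^\perp/\|Z\|$ in the scaled case, with the sign of $Z^\top r_*$. Since $x_*$ is deterministic and nonzero, the $\xi_j^\top x_*$ are i.i.d. centered Gaussians. Almost surely $\sigma_j\xi_j^\top x_*$ has a unique maximizer, which is the only selected proxy for small $t$. Bounded convergence finishes the proof. ∎

**Proof of Corollary 3.** Apply Theorem 1 with $J=\{j\}$ and $K=\{k\}$, for which $\omega=1/2$.

For sharpness, take $p=q=2$, $n\ge2$, $\|Z\|=1$ and $y=\beta Z$ with $\beta>\lambda$. As $\sigma_1\to0$ we have $r_{\{1\}}\to\lambda Z$. By Lemma 8,
$$p_2\to\mathbb P(|1+\sigma_2G_2|>1)=\tfrac12+\Phi(-2/\sigma_2),\qquad \liminf p_1\ge\mathbb P(|Z^\top r_{\{2\}}|>\lambda).$$
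The residual $r_{\{2\}}$ equals $\beta$ times the component of $Z$ orthogonal to $X_2$, plus a vector of norm at most $\lambda/\|X_2\|$. So the last probability tends to one as $\beta\to\infty$. Letting $\sigma_2\to0$ last gives $p_1/p_2\to2$. ∎

**Proof of Remark 4.** The proof of Theorem 1 uses the loss only through existence of solutions, uniqueness of the residual, and the KKT conditions. These hold for the stated losses.

For symmetric noise, take $J=\{j\}$ and $K=\{k\}$, and consider the convex set $\mathcal D=\{\zeta:|(Z+\zeta)^\top r|\le\lambda\}$. If $0\in\mathcal D$, then $\sigma_k\xi\in\mathcal D$ implies $\sigma_j\xi\in\mathcal D$, so $P_K(r)\le P_J(r)$. Otherwise $\mathcal D$ and $-\mathcal D$ are disjoint, so $P_K(r)\le1/2$.

Thus Lemma 10 holds with $\psi(u)=\max\{u,1/2\}$. Direct integration gives $\int_a^1\psi\le\frac58(1-a\psi(a))$. Lemmas 8 and 9 do not use Gaussianity, so Appendix A applies with $3/8$ in place of $\omega$. ∎

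**Proof of Corollary 6.** Theorem 1 holds conditionally on the half-sample, and hence after averaging over it. Let $p_j=\mathbb E\hat\Pi_B(j)$ and $\bar w_j=p_j/\mathbb E\hat N$, and let $K$ consist of the last $m$ proxies. Theorem 1 and (3) give
$$\sum_{k\in K}\bar w_k\ge\frac{\mathbb P(\hat S\cap K\ne\emptyset)}{\mathbb EN}\ge\frac{m}{q\bar N}.$$
Corollary 3 gives $\sum_{j\in[q]\setminus K}\bar w_j\le\frac{2(q-m)}m\sum_{k\in K}\bar w_k$, so also $\sum_{k\in K}\bar w_k\ge m/(2q)$. By Cauchy–Schwarz,
$$\sum_{k\in K}\bar w_k^2\ge\frac{m}{q^2\min\{2,\bar N\}^2}.$$
The sequence $(\sigma_j^2)$ is a nonnegative combination of the indicators of these sets $K$. Therefore $v(\bar w)\ge v(w^{\rm avg})/\min\{2,\bar N\}^2$.

Finally, Cauchy–Schwarz gives $\mathbb E[\hat N\hat w_j^2]\,\mathbb E\hat N\ge p_j^2$. Multiplying by $\sigma_j^2$ and summing yields $\mathbb E[\hat Nv(\hat w)]\ge v(\bar w)\,\mathbb E\hat N$. ∎

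## Appendix D. Proofs of Technical Lemmas

**Proof of Lemma 8.** The set $\{x:(x^\top r)^2=\lambda^2d(x)^2\}$ is the zero set of a nonzero polynomial, using $n\ge2$ in the scaled case. So, almost surely, a new feature that passes does so strictly.

Under (a), an old solution padded with zeros satisfies the KKT conditions. The residual is therefore unchanged, and strictness forces (d). The implications (d)⇒(c)⇒(b) are immediate. Under (b), the padded solution is optimal, and its KKT conditions give (a). ∎

**Proof of Lemma 9.** Let $X'_J$ be an independent copy of $X_J$, and let $V'$ be the optimal value with $X'_J$ in place of $X_J$. For an independent uniform variable $W$, set
$$U=\mathbb P(V'>V_J\mid V_J)+W\,\mathbb P(V'=V_J\mid V_J).$$
This randomized probability integral transform is uniform.

We always have $V_J\le V_\emptyset$. By Lemma 8, equality has probability $a$, and on that event $r_J=r_\emptyset$ and $U\le a$. On $\{V_J<V_\emptyset\}$ we have $U\ge\mathbb P(V'=V_\emptyset)=a$.

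Suppose that $V_J<V_\emptyset$ and that all of $X'_J$ pass $r_J$. The problem containing both copies then has value $V_J$, so $V'\ge V_J$. If equality held, a solution of the problem defining $V'$ would also solve the problem containing both copies. By Lemma 8(d) it would vanish on $X'_J$, giving $V'=V_\emptyset$, a contradiction. Hence $V'>V_J$.

It follows that $P_J(r_J)\le\mathbb P(V'>V_J\mid V_J)\le U$ on $\{V_J<V_\emptyset\}$. ∎

**Proof of Lemma 10.** We use the following theorem of Borell (2008). If $\xi$ is standard Gaussian, $\mathcal A_1,\mathcal A_2$ are convex Borel sets of positive measure, and $t_1,t_2>0$ satisfy $t_1+t_2\ge1$, then
$$\Phi^{-1}\mathbb P(\xi\in t_1\mathcal A_1+t_2\mathcal A_2)\ge t_1\Phi^{-1}\mathbb P(\xi\in\mathcal A_1)+t_2\Phi^{-1}\mathbb P(\xi\in\mathcal A_2).$$
Taking the two sets equal shows that $\sigma\mapsto\sigma\,\Phi^{-1}\mathbb P(\sigma\xi\in\mathcal D)$ is nonincreasing for each closed convex $\mathcal D$. Let $x\in[-\infty,\infty]$ be its value at $\max_{j\in J}\sigma_j$. Then
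$$\prod_{k\in K}\mathbb P(\sigma_k\xi\in\mathcal D)\le F_K(x)=\psi(F_J(x))\le\psi\Big(\prod_{j\in J}\mathbb P(\sigma_j\xi\in\mathcal D)\Big). \tag{11}$$
For the unscaled lasso, apply (11) to $\mathcal D=\{\zeta:|(Z+\zeta)^\top r|\le\lambda\}$.

For the scaled lasso we may assume $r^\perp\neq0$, since otherwise $\mathrm{err}(r)=1$. Put $z=Z/\|Z\|$ and
$$\mathcal D=\{\zeta:|(Z+\zeta)^\top r|\le\lambda z^\top(Z+\zeta)\}.$$
This set is closed and convex, and $Z+\zeta$ passes $r$ whenever $\zeta\in\mathcal D$. By (11) and a union bound over $K$, it suffices to show that $X=Z+\sigma\xi$ satisfies
$$\mathbb P\big(\lambda z^\top X<|X^\top r|\le\lambda\|X\|\big)\le\frac{n\lambda\sigma}{\sqrt{2\pi}\,\|Z\|\,\|r^\perp\|}. \tag{12}$$

Let $m=n-1\ge3$. Write $\xi=Gz+R\Theta$ with independent components, where $G$ is standard Gaussian, $R\sim\chi_m$, and $\Theta$ is uniform on the unit sphere of $z^\perp$. Given $(G,R)$, both $z^\top X$ and $\|X\|$ are fixed. Moreover,
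$$\|X\|\le\frac{\|X\|^2+\|Z\|^2}{2\|Z\|}=z^\top X+\frac{\sigma^2(G^2+R^2)}{2\|Z\|}.$$
So the event in (12) confines $X^\top r$ to a set of length at most $\lambda\sigma^2(G^2+R^2)/\|Z\|$.

Conditionally, $X^\top r$ is a constant plus $\sigma R\,\Theta^\top r^\perp$. Its density is at most $c_m/(\sigma R\|r^\perp\|)$, where $c_m=\Gamma(m/2)/(\sqrt\pi\,\Gamma((m-1)/2))$. The probability in (12) is thus at most
$$\frac{\lambda\sigma\,c_m(\mathbb ER^{-1}+\mathbb ER)}{\|Z\|\,\|r^\perp\|}.$$
The moments of the $\chi_m$ law give $c_m\mathbb ER^{-1}=1/\sqrt{2\pi}$ and $c_m\mathbb ER=(m-1)/\sqrt{2\pi}$, which proves (12). ∎

**Proof of Lemma 11.** Let $Y_D=\max_{j\in D}\sigma_jG_j$, $Y=\max\{Y_J,Y_K\}$ and $x_0=F_J^{-1}(a)$. Then
$$\int_a^1\psi=\mathbb P(Y_J>Y_K,\ Y>x_0),\qquad 1-a\psi(a)=\mathbb P(Y>x_0).$$
Since $\mathbb P(Y_J>Y_K)=1-\omega$, it suffices to show that $\mathbb P(Y_J>Y_K\mid Y=x)$ is nonincreasing in $x$.

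This conditional probability equals $h_J(x)/(h_J(x)+h_K(x))$, where $h_D=\sum_{j\in D}h_j$ and
$$h_j(x)=\frac{\Phi'(x/\sigma_j)}{\sigma_j\Phi(x/\sigma_j)}=\Big(\sigma_j^2\int_0^\infty e^{xw-\sigma_j^2w^2/2}\,dw\Big)^{-1}.$$
Thus $-(\log h_j)'(x)$ is the mean of the density proportional to $e^{xw-\sigma_j^2w^2/2}$ on $(0,\infty)$. Increasing $\sigma_j$ multiplies this density by a decreasing function of $w$, and so lowers its mean.

Hence $(\log h_k)'\ge(\log h_j)'$ for all $j\in J$ and $k\in K$. Taking weighted averages gives $(\log h_K)'\ge(\log h_J)'$. So $h_K/h_J$ is nondecreasing, as required. ∎

**Proof of Lemma 12.** *Step 1: Gaussian estimates.* Let $\Delta=H^\top H/n-I_{p+1}$ and $\kappa=\|\epsilon\|/\sqrt n$. Put $d_j=1$ for $j>q$ and $\beta_j=0$ for $j\le q$.

An $n\times m$ standard Gaussian matrix has all its singular values within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Since $\log p=O(L)$, this fact, standard tail bounds and a union bound show that the following hold with high probability, together with (6):

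- $\|g\|_\infty\le C\sqrt L$ and $|\kappa-1|\le C\sqrt{L/n}$;
- for $1\le k\le n/L$, every principal submatrix of $\Delta$ of order at most $2k$ has operator norm at most $C\sqrt{kL/n}$.

We work on this event. In particular, $\|X_j\|/\sqrt n=d_j+O(\sqrt{L/n})$ uniformly in $j$.

Split any vector $u$ into blocks of $k$ coordinates in decreasing order of magnitude, as in Candès, Romberg and Tao (2006). The Euclidean norms of the blocks sum to at most $|u|_k:=\|u\|+\|u\|_1/\sqrt k$. Consequently,
$$|u^\top\Delta u|\le C\sqrt{kL/n}\,|u|_k^2,\qquad\|(\Delta u)_T\|\le C\sqrt{kL/n}\,|u|_k\quad(|T|\le k). \tag{13}$$
Taking $k$ to be a small multiple of $n/L$ gives
$$\Big|\,\|Hu\|^2/n-\|u\|^2\Big|\le\tfrac12\|u\|^2+C(L/n)\|u\|_1^2. \tag{14}$$

*Step 2: The size of the solution.* For any coefficient vector $b$, we have $y-Xb=\epsilon-Hu$, where
$$u_0=\sum_{j\le q}b_j-\beta_Z,\qquad u_j=\sigma_jb_j\ \ (1\le j\le q),\qquad u_j=b_j-\beta_j\ \ (j>q).$$
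The objective (2), less $\|\epsilon\|^2/2$, equals
$$\tfrac12\|Hu\|^2-\kappa\sqrt n\,g^\top u+\lambda\sum_j\|X_j\|\,|b_j|. \tag{15}$$
For the vector with coefficients $\beta_Z/q$ on the proxies and $\beta_j$ elsewhere, we have $\|u\|^2\le C/q$ and $\|u\|_1\le C$. There, (15) is at most $C(n/q+\sqrt{nL})\le Cn/Q$. The same bound therefore holds at the lasso solution, which we now call $b$.

We have $|u_j|\le d_j|b_j|+|\beta_j|$ for $j\ge1$, and $\|u\|_1\le C(1+\|b\|_1)$. Separating the coordinates in $I$ from the rest gives
$$g^\top u\le(1-c_0)\lambda\Big(\sum_jd_j|b_j|+C\Big)+C\sqrt{|I|L}\,\|u\|.$$
By (14), $\sqrt n\|u\|\le C\|Hu\|+C\sqrt L\|u\|_1$. By (6), the last term above therefore contributes at most
$$\tfrac14\|Hu\|^2+o(\sqrt n)(1+\|b\|_1)$$
to $\kappa\sqrt n\,g^\top u$. Substituting in (15), we obtain
$$\tfrac14\|Hu\|^2+\tfrac{c_0}2\lambda\sqrt n\,\|b\|_1\le Cn/Q.$$
Using $Q\le\sqrt{n/L}$ and (14) once more,
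$$\|u\|_1\le\frac{C\sqrt n}{Q\sqrt L},\qquad\|u\|\le\frac C{\sqrt Q}. \tag{16}$$
Since $Q\to\infty$, we get $u_0=o(1)$, which is the first claim.

*Step 3: The KKT conditions.* Let $e=-\sqrt n\,\Delta u$. Then $H^\top r/\sqrt n=\kappa g+e-\sqrt n\,u$. For a proxy, this gives
$$X_j^\top r/\sqrt n=M+\sigma_j(\kappa g_j+e_j)-\sqrt n\,\sigma_j^2b_j.$$
The KKT condition for $b_j$ is thus
$$\sqrt n\,\sigma_j^2b_j=\operatorname{soft}\big(M+\sigma_j(\kappa g_j+e_j),\ \lambda\|X_j\|/\sqrt n\big).$$
A change in the threshold of $\operatorname{soft}$ can be absorbed into a change of at most the same size in its first argument. Hence (7) holds with $|\eta_j|\le\sigma_j|e_j|+CL/\sqrt n$.

For $|T|\le Q$, apply (13) with $k=\lfloor Q\rfloor$, together with (16):
$$\|e_T\|\le C\sqrt{QL}\,\|u\|+C\sqrt L\,\|u\|_1\le C\sqrt n/Q.$$
The remaining contribution to $\|\eta_T\|$ is at most $CL\sqrt{Q/n}=o(1)$. ∎

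**Proof of Lemma 13.** Work on the event in the proof of Lemma 12. Here $Q=\sqrt{n/L}$, so $\|\eta_T\|\le C\sqrt L$ whenever $|T|\le Q$. It follows that $\max_j|\eta_j|\le C\sqrt L$, and that at most $CL$ proxies have $|\eta_j|>1$.

Call a proxy *regular* if $|\eta_j|\le1$ and $j\notin I$. At most $2n^{1/2-c_0}$ proxies are irregular. If $M\ge1$, no regular proxy has $b_j<0$: by (7), that would require $g_j<-\lambda d_j/\sigma_j<-\lambda$. Note that $\mu>0$, and fix $\delta_1\in(0,\mu)$.

*Upper bound on $M$.* Choose $\sigma^*\in\Xi^*$, and choose $\delta_2\in(0,s)$ so small that $f(\sigma)+\delta_2\sigma<\mu+\delta_1/2$ whenever $|\sigma-\sigma^*|<\delta_2$. By (A2) and the counting bound, with high probability at least $n^{1/2+c}$ regular proxies satisfy both $|\sigma_j-\sigma^*|<\delta_2$ and $g_j>(s-\delta_2)\lambda$.

Suppose that $M\ge(\mu+\delta_1)\lambda$. By (7), each of these proxies has $\sqrt n\,b_j\ge1$. The negative values of $\sqrt n\,b_j$ come only from irregular proxies, and each is at least $-C\sqrt L$. This contradicts $\sum_{j\le q}b_j=\beta_Z+o(1)$.

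*Lower bound on $M$.* Suppose that $M\le(\mu-\delta_1)\lambda$. Then $\sqrt n\,b_j\le C\sqrt L$ for every proxy. A regular proxy with $b_j>0$ satisfies
$$\sigma_jg_j>\lambda(d_j-\mu+\delta_1)-1\ge\lambda(s\sigma_j+\delta_1)-1,$$
and hence $g_j>(s+\delta_3)\lambda$ for a fixed $\delta_3>0$. With high probability there are at most $n^{1/2-c}$ such proxies. Including the irregular proxies, we get $\sum_{j\le q}b_j\le o(1)$, which is again a contradiction.

Thus $|M/\lambda-\mu|<\delta_1$ with high probability. Now (7) gives $|b_j|\le C\sqrt{L/n}$ for all proxies. These coefficients sum to $\beta_Z+o(1)$, so $N\ge c\sqrt{n/L}$.

Finally, a selected regular proxy has $b_j>0$, and therefore
$$\sigma_jg_j>\lambda(d_j-\mu-\delta_1)-1=\lambda\big(s\sigma_j+f(\sigma_j)-\mu-\delta_1\big)-1.$$
Taking $\delta_1$ small in terms of $\delta$ gives (8). ∎
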